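\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\degen}{degen}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\wt}{wt}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{On the Sparse Networks Reproduced by the Edge-Degeneracy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every integer point in the polytope of the edge-degeneracy model is the statistic of some graph. We ask which of these points the model itself can reproduce, and answer this for networks of average degree $n^{o(1)}$, away from the boundary and the core thresholds. Let $t$ be the typical degeneracy at the observed density. The fitted model returns the observed degeneracy $d$ exactly if $d\le t$ or $d\ge 2t$. If $t<d<2t-1$, then no parameter value reproduces the observation.
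\end{abstract}

\section{Introduction}

A statistical model for networks is usually fitted to a single observed graph and then used as a reference for inference. A minimal requirement is that graphs drawn from the fitted model resemble the observation. Exponential random graph models, or ERGMs, meet this requirement on average: at the maximum likelihood estimate (MLE), the expected sufficient statistic equals the observed one \cite{Brown}.

Agreement on average can be misleading, since the fitted distribution may divide its mass between two kinds of graphs, neither of which resembles the data. This is one of the behaviors known as \emph{statistical degeneracy} \cite{Handcock,RFZ}. It has been analyzed for subgraph counts in dense graphs \cite{CD} and for functions of the degrees in sparse graphs \cite{Muk}. Horv\'at, Czabarka and Toroczkai \cite{HCT} trace it to a failure of log-concavity in the number of graphs with a given statistic, and propose nonlinear transformations of the statistics as a remedy.

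The edge-degeneracy (ED) model of Kim, Wilburne, Petrovi\'c and Rinaldo \cite{KWPR} is the ERGM whose sufficient statistics are the number of edges and the graph degeneracy. They show that every integer point of the model polytope is realized by a graph, and that almost all of these points are interior, so that the MLE exists. They also describe the limits of the model along rays in parameter space. Later work treats the degeneracy of dense graph limits \cite{Rauh} and ERGMs whose support is restricted by a bound on the degeneracy \cite{KPB}. These results do not say what the fitted ED model generates. Moreover, the scaling in \cite{KWPR} sends all sparse networks to one vertex of the limiting polytope.

In this article we ask which of the points that are realized by a graph are also realized by the \emph{model}. For sparse networks, the answer depends on the degeneracy $t$ of an Erd\H{o}s--R\'enyi graph of the same density. Observed degeneracies $d\le t$ and $d\ge 2t$ are reproduced exactly, while the band $t<d<2t-1$ is out of the model's reach. For example, when fitted to a network with $2n$ edges and degeneracy $4$, the model generates degeneracies $3$ and $5$, each with probability tending to $1/2$. We also show that no increasing transformation of the degeneracy statistic removes statistical degeneracy everywhere.

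Cores of sparse random graphs are well studied. Their thresholds were found by Pittel, Spencer and Wormald \cite{PSW}, and their fluctuations by Janson and Luczak \cite{JL08}. Our question requires a comparison between the probabilities of different atypical degeneracies. The key fact is that the exponential cost of being $d$-degenerate is convex in $d$, and strictly so until it vanishes. We derive the tail estimates that we need from first principles, with errors that allow $d$ and the average degree to grow. In doing so we borrow the peeling of half-edges from Janson and Luczak \cite{JL07}, and the first moment treatment of small cores from \L uczak \cite{Luc}. The convexity proof uses the one-dimensional case of McCann's displacement convexity \cite{McCann}.

We set up the problem in Section~\ref{sec:model}, study the distribution of the degeneracy in Sections~\ref{sec:lower} and~\ref{sec:shape}, prove the main result in Section~\ref{sec:fit}, and discuss its consequences in Section~\ref{sec:disc}.

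\section{The ED model on sparse graphs}\label{sec:model}

This section fixes notation and makes the question precise. Graphs are simple and have vertex set $\{1,\dots,n\}$, and $E(G)$ is the number of edges of $G$. The letter $K$ denotes an absolute constant that may change from line to line. We write $c=n^{o(1)}$ when $|\log c|=o(\log n)$.

\begin{definition}
The \emph{$k$-core} of $G$ is its largest subgraph of minimum degree at least $k$. The \emph{degeneracy} $\degen(G)$ is the largest $k$ for which the $k$-core is non-empty.
\end{definition}

We write the ED model as
\[
P_{c,y}(G)\propto (c/n)^{E(G)}\,y^{\degen(G)},\qquad c,y>0.
\]
The parameters of \cite{KWPR} are $\theta_1=\binom n2\log(c/n)$ and $\theta_2=(n-1)\log y$. It is shown there that the integer points of the model polytope are the pairs $(m,d)$ with $0\le d\le n-1$ and
\[
\tbinom{d+1}2\le m\le\tbinom{d+1}2+(n-d-1)d.
\]
For an interior point, the MLE $(\hat c,\hat y)$ exists, and the \emph{fitted model} $\hat P=P_{\hat c,\hat y}$ is the unique member of the family under which $(E,\degen)$ has mean $(m,d)$ \cite{Brown}.

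\begin{definition}
A sequence of distributions \emph{reproduces} a sequence of integer points $(m,d)=(m_n,d_n)$ if, with probability tending to $1$,
\begin{equation}\label{eq:rep}
\degen(G)=d\quad\text{and}\quad |E(G)-m|\le n^{0.9}.
\end{equation}
\end{definition}

The exponent $0.9$ is only a convenience. For $y=1$ the model is the random graph $G(n,p)$ with $p=c/(n+c)$, whose law we denote by $\PP$. Put $a_j=\PP(\degen=j)$. Then
\begin{equation}\label{eq:tilt}
P_{c,y}(\degen=j)\propto a_jy^j.
\end{equation}
Given the degeneracy, the law of $G$ does not depend on $y$, and $E(G)$ is stochastically increasing in $c$. The next lemma spares us from solving for $\hat y$.

\begin{lemma}\label{lem:mono}
Fix $c$, and suppose that $\EE|\degen-d|\le\epsilon\le1/2$ under $P_{c,y}$. If $\degen$ has mean $d$ under $P_{c,y'}$, then $\EE|\degen-d|\le4\epsilon$ under $P_{c,y'}$.
\end{lemma}
\begin{proof}
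If $y'\le y$, the mean of $(\degen-d)_+$ under $P_{c,y'}$ is at most $\sum_{j>d}(j-d)y^{j-d}a_j/a_d\le\epsilon/(1-\epsilon)$. The negative part has the same mean. The case $y'\ge y$ is symmetric.
\end{proof}

For $d\ge1$, let $\gamma_d$ be the gamma distribution with density $g_d(x)=x^{d-1}e^{-x}/(d-1)!$. Its distribution function $\Gamma_d(x)$ is the probability that a Poisson variable of mean $x$ is at least $d$. Define
\[
c_0=0,\qquad c_d=\inf_{x>0}\ x/\Gamma_d(x).
\]
The number $c_d$ is the average degree at which a giant $(d+1)$-core appears \cite{PSW}. The sequence is increasing, with $c_1=1$, $c_2\approx3.35$, $c_3\approx5.15$ and $c_4\approx6.80$.

For $d\ge2$, the ratio $\Gamma_d(x)/(xg_d(x))=\sum_{i\ge0}x^i(d-1)!/(d+i)!$ increases from $1/d$ to $\infty$. Hence the infimum is attained at the unique positive root $\lambda=\lambda_d$ of $\Gamma_d(\lambda)=\lambda g_d(\lambda)$. We have $\lambda>d-1$, because $g_d$ increases on $[0,d-1]$. Set $\lambda_1=0$. Then for all $d\ge1$,
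\begin{equation}\label{eq:cd}
c_d=1/g_d(\lambda),\qquad d-1\le c_d\le 2d.
\end{equation}
The last bound holds because $\gamma_d$ has mean $d$ and stochastically dominates the uniform distribution on $[0,c_d]$.

\section{The lower tail of the degeneracy}\label{sec:lower}

We first describe the exponential rate of $\PP(\degen\le d)$. Let
\[
M_d(x)=\frac{1-\Gamma_d(x)}{g_d(x)}=1+\frac{d-1}x+\frac{(d-1)(d-2)}{x^2}+\cdots.
\]
The function $x+M_d(x)$ equals $c_d$ at $\lambda$, and its derivative $M_d(x)(x-d+1)/x$ is positive for $x>\lambda$. So for $c>c_d$ there is a unique $b>\lambda$ with
\[
b+M_d(b)=c.
\]
In this case put $\Lambda(x)=-\log(cg_d(\tilde x))$, where $\tilde x$ is the point of $[\lambda,b]$ nearest to $x$. For $c\le c_d$ put $b=\lambda$ and $\Lambda\equiv0$. In both cases define
\[
A=(b-d+1)^2-(\lambda-d+1)^2,\qquad I_d(c)=\Lambda(b)-\frac A{2c},\qquad \rho_d(c)=\frac{c^2-A}{2c}.
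\]
Finally, set $I_0(c)=c/2$. Note that $I_d(c)=0$ for $c\le c_d$.

\subsection*{The cases $d=1$ and $d=2$.}
For $d=1$ and $c>1$ we get $b=c-1$ and $I_1(c)=c/2-\log c-1/(2c)$. This is the rate given by the classical enumeration of forests; see \cite{LP}. For $d=2$ we have $\lambda\approx1.793$, and $b$ solves $b+1+1/b=c$. At $c=10$ the values of $I_0,\dots,I_4$ are approximately $5$, $2.65$, $1.32$, $0.62$ and $0.24$. The convexity of this sequence is explained in Theorem~\ref{thm:convex}.

\subsection*{The case of general $d$.}
Let $\mu_d$ be the measure with density $e^{\Lambda}g_d$, and let $\Phi=\Phi_d$ be its distribution function. For $c>c_d$, we have $\Phi=c_d\Gamma_d/c$ on $[0,\lambda]$, and the density equals $1/c$ on $[\lambda,b]$ and is smaller beyond $b$. The total mass is $(b+M_d(b))/c=1$. Thus, for every $c$, $\mu_d$ is a probability measure with
\begin{equation}\label{eq:Phi}
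\Phi(x)\le x/c,\quad\text{with equality for }\lambda<x<b.
\end{equation}
On $(\lambda,b)$ we have $\Lambda'(x)=1-(d-1)/x\ge0$, so $\int_\lambda^b x\Lambda'(x)\,dx=A/2$. Integration by parts gives, for every probability measure $\nu$ on $(0,\infty)$,
\begin{equation}\label{eq:parts}
\int\Lambda\,d\nu=I_d(c)+\int_\lambda^b\Lambda'(x)\Big(\frac xc-\nu(0,x]\Big)dx.
\end{equation}
Taking $\nu=\mu_d$ shows that $I_d(c)$ is the relative entropy $\KL(\mu_d\|\gamma_d)$.

We record two bounds. By Pinsker's inequality, $I_d(c)\ge2(\Gamma_d(x)-x/c)_+^2$. Taking $x=\lambda$, or $x=1-1/c$ if $d=1$, gives
\begin{equation}\label{eq:pos}
I_d(c)\ge n^{-o(1)}\quad\text{if } c=n^{o(1)}\text{ and } c-c_d\ge n^{-o(1)}.
\end{equation}
This also holds for $d=0$. Next, $M_d\ge1$ implies $0\le A\le(c-d)^2$, so
\begin{equation}\label{eq:rho}
d-d^2/(2c)\le\rho_d(c)\le c/2.
\end{equation}

\begin{proposition}\label{prop:lower}
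Let $c=n^{o(1)}$. Uniformly in $d\ge0$,
\[
\log\PP(\degen\le d)=-nI_d(c)+O(n^{1/2+o(1)}).
\]
Moreover, if $1\le d\le n^{o(1)}$, then
\[
\PP\big(\degen\le d,\ |E-n\rho_d(c)|>n^{0.8}\big)\le\exp\{-nI_d(c)-n^{0.6-o(1)}\}.
\]
\end{proposition}

The case $d=0$ is immediate, so let $d\ge1$. The proof counts multigraphs by the way they are peeled.

Give each vertex $v$ a set of $k_v$ labeled half-edges, and give each pairing of all the half-edges the weight $\prod_v1/k_v!$. The pairings that represent a given simple graph have total weight $1$. If each edge carries a further factor $c/n$, then the total weight on $n'$ vertices, over all degree sequences, is $\exp(cn'^2/2n)$. After normalization this is the \emph{Poisson multigraph}: independently, each pair of vertices has a Poisson$(c/n)$ number of edges, and each vertex a Poisson$(c/2n)$ number of loops. Since $1-e^{-c/n}\ge p$, it can be coupled to contain $G(n,p)$ whenever $n'\ge n$.

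Call a vertex \emph{light} if it has at most $d$ remaining half-edges, and \emph{heavy} otherwise. A peeling step selects the first remaining half-edge at a light vertex, in a fixed order, and deletes it together with its partner. Peeling deletes everything exactly when the $(d+1)$-core is empty. Let $N(n,m)$ be the total weight of the pairings with $m$ edges for which this happens.

A \emph{record} consists of numbers $\ell_v\in\{0,\dots,d\}$ and a word whose letters are vertices or stars, such that $\ell_v=d$ whenever $v$ occurs in the word. Let $Q_0$ be the sum of $\ell_v$ over the vertices that do not occur. Obtain $Q_i$ from $Q_{i-1}$ by subtracting $2$ if the $i$th letter is a star and $1$ if it is a vertex, and then adding $d$ if it is the last occurrence of that vertex. A record of length $m$ is \emph{valid} if $Q_i\ge1$ for $i<m$ and $Q_m=0$. The weight of a record is
\[
\wt=\prod_v\frac1{\ell_v!}\prod_{i\text{ a star}}(Q_{i-1}-1).
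\]

\begin{lemma}\label{lem:record}
$N(n,m)$ is the total weight of the valid records of length $m$.
\end{lemma}
\begin{proof}
Put $\ell_v=\min(k_v,d)$. At each step write $v$ if the partner belongs to a heavy vertex $v$, and a star otherwise. Then $Q_i$ counts the half-edges that remain at light vertices, so a complete peeling gives a valid record. Conversely, a valid record determines the degrees. The partner can be chosen in $Q_{i-1}-1$ ways at a star, and in $k_v,k_v-1,\dots,d+1$ ways at the successive occurrences of $v$. Multiplying by $\prod_v1/k_v!$ gives $\wt$.
\end{proof}

We estimate this sum by giving each letter a time $s$ and each light half-edge a time-dependent weight $w(s)$, chosen as follows.
\begin{itemize}
\item If $c\le c_d$, let $w(s)=s$ and $s_*=0$.
\item If $c>c_d$ and $d=1$, let $w(s)=b+s$ and $s_*=0$.
\item If $c>c_d$ and $d\ge2$, let $w$ be continuous with $w(0)=0$, with $w'=w/(d-1)$ while $\lambda<w<b$, and with $w'=1$ otherwise. Define $s_*$ by $w(s_*)=b$.
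\end{itemize}
In all cases $w'\ge1$. With $\Delta=w(s_*)-s_*$ we have $s\le w(s)\le s+\Delta$, and $w(s)=s+\Delta$ for $s\ge s_*$. Put
\[
V(T)=\sum_{\ell=0}^d\frac{w(T)^\ell}{\ell!}+\int_0^T\frac{w(s)^d}{d!}e^{T-s}ds,\qquad f=\frac{w\,\Phi'(w)}d,\qquad F(s)=\int_0^sf.
\]

\begin{lemma}\label{lem:profile}
We have $f=w^de^{-s-\Delta+\Lambda(b)}/d!$ and $F+f=\Phi(w)$. For $T\ge0$,
\[
V(T)\le e^{T+\Delta-\Lambda(b)},\qquad (T+\Delta)^2\le A+2\int_0^Tw,
\]
with equality in both if $T\ge s_*$.
\end{lemma}
\begin{proof}
The function $w-s-\Lambda(w)$ has derivative $0$, so it equals $\Delta-\Lambda(b)$. This gives the formula for $f$, and hence $f'=\Phi'(w)w'-f$. Since $f=\Phi(w)$ at $s=0$, we get $F+f=\Phi(w)$ and $\int_0^\infty f=1$.

It follows that $e^{-T}V(T)\to e^{\Delta-\Lambda(b)}$ as $T\to\infty$. The derivative of $e^{-T}V(T)$ is $e^{-T}(w'-1)\sum_{\ell<d}w^\ell/\ell!$, which is nonnegative and vanishes beyond $s_*$. Finally, $2\int_0^Tw-(T+\Delta)^2$ is nonincreasing, and direct integration shows that it equals $-A$ for $T\ge s_*$.
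\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Given $T>0$, write $V=V(T)$ and decorate the $n$ vertices independently. With probability $w(T)^\ell/(\ell!V)$, for $0\le\ell\le d$, vertex $v$ is unmarked, $\ell_v=\ell$ and $\tau_v=T$. Otherwise $\ell_v=d$, the time $\tau_v\in(0,T)$ has density $w(\tau)^de^{T-\tau}/(d!V)$, and $v$ is marked at $\tau_v$ and at the points of a unit rate Poisson process on $(\tau_v,T)$. In either case the decoration has density $w(\tau_v)^{\ell_v}/(\ell_v!V)$.

We will also place stars in $(0,T)$, and allow $h\ge0$ extra unmarked vertices with $\ell=1$. Reading the marks and stars at their times $s_1>\dots>s_m$ gives a record. Let $Q(s)$ be the value of $Q_i$ after all letters at times at least $s$ have been read. For $0<\delta\le s_m$, summation by parts gives
\begin{equation}\label{eq:sbp}
\prod_{v=1}^nw(\tau_v)^{\ell_v}=\prod_{i=1}^mw(s_i)\prod_{i\text{ a star}}w(s_i)\cdot\exp\Big(\int_\delta^TQ\frac{w'}w\Big)\frac{w(\delta)^{Q_m}}{w(T)^h}.
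\end{equation}

\smallskip\noindent\emph{Upper bound.}
Take $h=0$. As $s$ decreases from $T$, let stars arrive at rate $(Q-1)_+/w$. By \eqref{eq:sbp}, the density of obtaining a given valid record at the times $s_1,\dots,s_m$ is
\[
V^{-n}\wt\prod_iw(s_i)\cdot\exp\Big(\int_0^T\frac{Qw'-(Q-1)_+}w\Big)\ \ge\ V^{-n}\wt\prod_iw(s_i).
\]
Integrate over the times and sum over the records. The total probability is at most $1$, so
\[
N(n,m)\Big(\int_0^Tw\Big)^m\Big/m!\le V(T)^n.
\]
For $m=0$ this also holds with $T=0$. Choose $T$ with $\int_0^Tw=cm/n$, and put $W=(A+2cm/n)^{1/2}$. Lemma~\ref{lem:profile} gives $V\le e^{W-\Lambda(b)}$. Using $m!\le3\sqrt{m+1}\,(m/e)^m$ and $m/n=(W^2-A)/(2c)$, we obtain
\begin{equation}\label{eq:upper}
N(n,m)(c/n)^m\le3\sqrt{m+1}\,\exp\Big\{n\Big(\frac c2-I_d(c)-\frac{(W-c)^2}{2c}\Big)\Big\}.
\end{equation}
Sum over $m\le\binom n2$ and divide by $(1+c/n)^{\binom n2}=\exp\{cn/2+O(c+c^2)\}$. This proves the upper bound in the first claim. The second claim also follows, since there $m\le dn$ and $W-c=2c(m/n-\rho_d(c))/(W+c)$.

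\smallskip\noindent\emph{Lower bound.}
By monotonicity we may assume $c\ge1$. If $c\le c_d$, we may also assume that $d$ is the least positive integer with this property. Then $d\le c+2$ by \eqref{eq:cd}. Take $T=c-\Delta\ge s_*$, so that
\[
w(T)=c,\qquad V=e^{c-\Lambda(b)},\qquad \int_0^Tw=c\rho_d(c),
\]
and $\tau_v$ has density $f$ on $(0,T)$.

Let $r=w/c-\Phi(w)$ and $q=wr$. By \eqref{eq:Phi}, $r\ge0$ and $q(0)=0$. Wherever $w'\ne1$ we have $r=0$ and $\Phi'(w)=1/c$. Therefore
\[
rw'=r,\qquad q'=r+w/c-df=2r+F-(d-1)f.
\]
Also $q(T)=c(1-\Phi(c))=\sum_{\ell\le d}\ell c^\ell/(\ell!V)$.

This time, let the stars form an independent Poisson process of intensity $nr$. The marks have mean intensity $n(f+F)$, so the last two identities show that $\EE Q(s)=h+nq(s)$. Take $h=\lceil K(1+c)\sqrt n\rceil$ and $\delta=n^{-2}$. We claim that for large $K$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
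nq+1\le Q\le nq+2h\ \text{ on }[0,T],\quad\text{and no letter falls in }[0,\delta].
\end{equation}
Indeed, $Q(T)$ has variance at most $d^2n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\#\{v:\tau_v<s\}$ differs from $nF(s)$ by $O(\sqrt n)$ in probability, uniformly in $s$. Given the $\tau_v$, the other marks form a Poisson process with intensity $\#\{v:\tau_v<s\}$. This process and the stars each have total mean at most $nT\le nc$. By Doob's inequality, their counting functions stay within $O(\sqrt{cn})$ of their means, in probability. Finally, the expected number of letters in $[0,\delta]$ is $n\int_0^\delta w/c\le1/n$. This proves the claim.

The stars have density $e^{-n\int r}\prod_{i\text{ a star}}nr(s_i)$. On the event \eqref{eq:good} we have $Q_m\le2h$ and
\[
nr(s_i)\le\frac{Q_{i-1}-1}{w(s_i)},\qquad \int_\delta^TQ\frac{w'}w\le n\int_0^Tr+2h\log\frac c\delta.
\]
By \eqref{eq:sbp}, the density of such an outcome is at most $e^{O(h\log n)}V^{-n}\wt\prod_iw(s_i)$. Integrating the product over the times gives $(c\rho_d(c))^m/m!\le(c/n)^me^{n\rho_d(c)}$. Hence the records that arise in \eqref{eq:good} satisfy
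\[
\sum\wt\cdot(c/n)^m\ \ge\ V^ne^{-n\rho_d(c)-O(h\log n)}=\exp\{cn/2-nI_d(c)-O(h\log n)\}.
\]

To make such a record valid, add one more unmarked vertex, with $\ell\in\{0,1\}$ chosen to make $Q_m$ even, and append at most $h$ stars. This does not decrease $\wt$, and the map is at most $(h+1)$-to-one. So the last bound also holds for $\sum_mN(n',m)(c/n)^m$, where $n'=n+h+1$. Dividing by $\exp(cn'^2/2n)=\exp\{cn/2+O(ch)\}$ bounds from below the probability that the Poisson multigraph on $n'$ vertices has an empty $(d+1)$-core. That multigraph contains $G(n,p)$, and $h=n^{1/2+o(1)}$.
\end{proof}

\section{The shape of the degeneracy distribution}\label{sec:shape}

By \eqref{eq:tilt}, the model can concentrate on the value $d$ only if $(d,-\log a_d)$ is a vertex of the lower convex hull of the points $(j,-\log a_j)$. We first show that the rates in the lower tail are in convex position.

\begin{theorem}\label{thm:convex}
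For all $c>0$ and $d\ge1$,
\[
D_d(c):=I_{d-1}(c)-2I_d(c)+I_{d+1}(c)\ \ge\ \frac{I_{d-1}(c)}{K(1+c)^4}.
\]
\end{theorem}
\begin{proof}
If $I_d\le I_{d-1}/3$, then $D_d\ge I_{d-1}/3$. So we may assume that $I_d>I_{d-1}/3$, and in particular that $c>c_d$.

Let $d\ge2$. The three rates are entropies relative to three different gamma distributions, and we transport them to a common reference. The map $H_j=-\log(1-\Gamma_j)$ sends $\gamma_j$ to the standard exponential distribution. If the image of a measure $\nu$ under $H_j$ has a continuously differentiable quantile function $\xi$ with $\xi'>0$, then
\begin{equation}\label{eq:quant}
\KL(\nu\|\gamma_j)=\int_0^1\big(\xi(u)-\log\xi'(u)\big)\,du.
\end{equation}
The right side is convex in $\xi$ and does not depend on $j$.

For $\nu=\mu_j$, the quantile function is $\xi_j=H_j\circ\Phi_j^{-1}$. It is integrable and $\xi_j-\log\xi_j'$ is bounded, because $\log(d\mu_j/d\gamma_j)$ is bounded. By \eqref{eq:Phi}, $\xi_j(u)\ge H_j(cu)$. Now let $\nu$ be the measure whose image under $H_d$ has quantile function $(\xi_{d-1}+\xi_{d+1})/2$. Convexity in \eqref{eq:quant} and the inequality $\KL(\nu\|\mu_d)\ge0$ give
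\[
\tfrac12(I_{d-1}+I_{d+1})\ge\KL(\nu\|\gamma_d)\ge\int\Lambda\,d\nu.
\]
By \eqref{eq:parts}, therefore,
\begin{equation}\label{eq:slack}
D_d\ge\frac2c\int_\lambda^b\Lambda'(x)\big(x-c\,\nu(0,x]\big)\,dx.
\end{equation}

To bound the integrand, let $\sigma=(H_{d-1}+H_{d+1})/2-H_d$. Since $\Gamma_{j-1}=\Gamma_j+g_j$ and $M_{d+1}(x)-M_d(x)\ge1/x$,
\[
2\sigma(x)=\log\frac{1-1/M_{d+1}(x)}{1-1/M_d(x)}\ge\frac1{M_d(x)}-\frac1{M_{d+1}(x)}\ge\frac1{xM_{d+1}(x)^2}.
\]
For $x\ge d-3/2$, each of the $d+1$ terms of $M_{d+1}(x)$ is at most $8$. As $d<c+1$, we get $\sigma\ge1/(Kc^3)$ on $[d-3/2,c]$.

Fix $x\in[\lambda,b]$ and put $u=\nu(0,x]$. Then
\[
H_d(x)=\tfrac12\big(\xi_{d-1}(u)+\xi_{d+1}(u)\big)\ge H_d(cu)+\sigma(cu).
\]
Because $0<H_d'=1/M_d\le1$, this implies $x-cu\ge\sigma(cu)$. Either $x-cu\ge1/2$ or $cu\in[d-3/2,c]$. In both cases $x-cu\ge1/(Kc^3)$. Moreover, $\Lambda(\lambda)=\log(c_d/c)<0$, so $\int_\lambda^b\Lambda'\ge\Lambda(b)\ge I_d$. Now \eqref{eq:slack} gives $D_d\ge I_d/(Kc^4)$, which suffices.

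For $d=1$ and $c>1$ we have $D_1=2\log c+1/c-c/2+I_2$, and it suffices to show that $D_1\ge1/6$. On $[1,3]$ this follows from $\log c\ge1-1/c$, and on $[3,4]$ from $2\log3-2>1/6$. Let $c\ge4$. A graph of degeneracy at most $2$ has at most $2n$ edges, so the sum of $(c/n)^E$ over these graphs is at most $(c/4)^{2n}(1+4/n)^{\binom n2}$. Proposition~\ref{prop:lower} gives $c/2-I_2\le2\log(c/4)+2$, and hence $D_1\ge2\log4-2$.
\end{proof}

Above the typical value, the cheapest way to raise the degeneracy is to create a clique. Let
\[
\kappa_j=\binom n{j+1}p^{\binom{j+1}2}
\]
be the expected number of cliques on $j+1$ vertices.

\begin{proposition}\label{prop:upper}
Let $c=n^{o(1)}$ and $t\ge1$, and suppose that $c-c_{t-1}$ and $c_t-c$ are both at least $n^{-o(1)}$. Then:
\begin{enumerate}
\item $\sum_{j<t}a_j\le\exp(-n^{1-o(1)})$, and $a_j\le e^{-j^2}$ for $j>n^{2/3}$;
\item $a_j=(1+o(1))\kappa_j$, uniformly for $\max(t+1,3)\le j\le n^{2/3}$;
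\item $a_t\to1$ if $t\ge2$, and $a_2\ge\kappa_2/3$ for large $n$ if $t=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first bound in (1) follows from Proposition~\ref{prop:lower} and \eqref{eq:pos}. If $\degen\ge j$, then some set of $s>j$ vertices spans at least $js/2$ edges. For $j>n^{2/3}$ this has probability at most $\sum_{s>j}n^s(esp/j)^{js/2}\le e^{-j^2}$. For (2) we treat large and small cores separately.

\smallskip\noindent\emph{Large cores.}
Fix $\epsilon>0$. We show that the $(t+1)$-core has at least $\epsilon n$ vertices with probability at most $\exp(-n^{0.7})$. This is the argument of \cite{JL07} with tail bounds. Note that $t\le c+2$, and put $\eta=n^{-0.1}$. Each estimate below fails with probability at most $\exp(-n^{0.8-o(1)})$.

Work in the Poisson multigraph and condition on its number $m$ of edges, which satisfies $|2m/n-c|\le\eta$. Give the $2m$ half-edges independent uniform vertices and independent uniform clocks in $[0,1]$. Peel with $d=t$, revealing the pairing as we go: the partner of the selected half-edge is the other remaining half-edge with the largest clock. Call this clock $u_i$ at step $i$, and put $u_0=1$. If no light half-edge remains, continue with the first remaining half-edge.

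The pairing so produced is uniform. The variables $\log(u_{i-1}/u_i)$ are independent exponentials with rates $2m-2i+1$. By Bernstein's inequality,
\[
u_i^2=(1+O(\eta))(1-i/m)\quad\text{whenever }2m-2i\ge\epsilon n.
\]
Let $Y(u)$ count the half-edges with clock below $u$ at vertices that have more than $t$ such half-edges. By Poisson approximation,
\[
\EE Y(u)\le2mu\big(\Gamma_t(cu)+O(\eta)\big)\le2m\big(u^2c/c_t+O(\eta)\big).
\]
Changing one half-edge changes $Y(u)$ by $O(t)$. The bounded differences inequality at the multiples of $1/n$, together with monotonicity, gives $Y(u)\le2m(u^2c/c_t+O(\eta))$ for all $u$.

If peeling first runs out of light half-edges after step $i$, then $2m-2i\le Y(u_i)$. If also $2m-2i\ge\epsilon n$, then $(1-i/m)(1-c/c_t)=O(\eta)$. This is impossible, since both factors are at least $n^{-o(1)}$.

\smallskip\noindent\emph{Small cores.}
Let $\max(t+1,3)\le j\le2n^{2/3}$ and $s=j+1+k$ with $k\ge1$. Put $B=(j+k)^{j+k}/(j^jk^k)$. By Chernoff's bound, the probability that some $s$-set spans at least $js/2$ edges is at most $\binom ns(p^jB)^{s/2}$. We have
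\[
\binom ns\le\binom n{j+1}\Big(\frac{en}s\Big)^k,\qquad B\le\Big(\frac{es}k\Big)^k,\qquad B^{j+k}\le\Big(\frac{e^2(j+k)^2}{jk}\Big)^{jk},
\]
the last two by $\log(1+x)\le x$. So this probability is at most $\kappa_j\beta_k^k$, where
\[
\beta_k=\frac{e^2n}k\Big(\frac{e^2p(j+k)^2}{jk}\Big)^{j/2}.
\]
For $k<j$ we have $\beta_k\le e^2n(4e^2pj)^{j/2}\le n^{-1/3+o(1)}$, as one sees by treating $j\le7$ and $j\ge8$ separately.

For $k\ge j$ put $\zeta=4e^2c/j$, which is at most $8e^2$ by \eqref{eq:cd}. If $\zeta k\le n$, then
\[
\beta_k\le e^2(n/k)(\zeta k/n)^{j/2}\le e^2\zeta^{3/2}(k/n)^{1/2}.
\]
This applies, and is at most $1/2$, for $k\le\epsilon n$ if $\epsilon$ is a small absolute constant. If $j\ge300c$, the same is true for all $k$. Over these ranges $\sum_k\beta_k^k=o(1)$ by dominated convergence. If $j<300c$, the remaining range $k>\epsilon n$ is covered by the bound on large cores, since then $\kappa_j\ge\exp(-n^{o(1)})$. Adding the term $k=0$ gives
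\[
\PP(\degen\ge j)\le(1+o(1))\kappa_j.
\]

Conversely, given one clique on $j+1$ vertices, the expected number of others is at most $\sum_{k\ge1}((j+1)np^{j/2})^k=o(1)$. Hence $\PP(\degen\ge j)\ge(1-o(1))\kappa_j$. Since $\kappa_{j+1}=o(\kappa_j)$, this proves (2), and (3) follows for $t\ge2$. If $t=1$, then given one triangle the expected number of others is at most $1/6+o(1)$. So a triangle is present with probability at least $\kappa_2/2$, while $\PP(\degen\ge3)=o(\kappa_2)$.
\end{proof}

\section{Asymptotic properties of the fitted ED model}\label{sec:fit}

We now consider a sequence of observations, that is, of integer points $(m,d)=(m_n,d_n)$ in the model polytope. Put
\[
\rho=\frac1n\Big(m-\binom{d+1}2\Big).
\]
When $d=o(\sqrt n)$, the number $2\rho$ is the average degree up to $o(1)$. Call the sequence \emph{regular} if $m=n^{1+o(1)}$ and the distance from $2\rho$ to the set $\{2d,c_0,c_1,c_2,\dots\}$ is at least $n^{-o(1)}$. The second condition keeps the observation away from the core thresholds and from the two boundaries of the polytope, so that the MLE exists for large $n$. For a regular sequence, $\rho=n^{o(1)}$ and $d\le n^{1/2+o(1)}$. Its \emph{typical degeneracy} is the integer $t\ge1$ with
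\[
c_{t-1}<2\rho<c_t.
\]
We can now state our main result.

\begin{theorem}\label{thm:main}
Let $(m,d)$ be a regular sequence with typical degeneracy $t$.
\begin{itemize}
\item If $d\le t$ or $d\ge2t$, then the fitted model reproduces $(m,d)$.
\item If $d=2t-1$, then the fitted model reproduces $(m,d)$ if and only if $\rho=o(\log n)$.
\item If $t<d<2t-1$, then
\[
\hat P(\degen=t)=\frac{2t-1-d}{t-1}+o(1),\qquad \hat P\big(\degen\in\{2t-1,2t\}\big)=\frac{d-t}{t-1}+o(1).
\]
Moreover, the probability of the event \eqref{eq:rep} under $P_{c,y}$ tends to $0$ uniformly over all $c,y>0$.
\end{itemize}
\end{theorem}

\noindent\emph{Remarks.} The third case occurs only when $t\ge3$, that is, for average degrees above $c_2\approx3.35$. It consists of $d=4$ when $t=3$, of $d\in\{5,6\}$ when $t=4$, and so on. For bounded $t$, the proof shows that the value $2t$ receives vanishing mass, so the limit has exactly two atoms.

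\begin{proof}
Let $Z_j(c)=a_j(1+c/n)^{\binom n2}$ be the sum of $(c/n)^E$ over the graphs of degeneracy $j$. The log-likelihood, maximized over $y$, is
\begin{equation}\label{eq:lik}
\mathcal L(c)=m\log(c/n)-\log Z_d(c)+\max_y\log P_{c,y}(\degen=d).
\end{equation}
It is concave in $\log c$ and is maximized at $\hat c$. The inner maximum is attained at the value $y(c)$ for which $\degen$ has mean $d$. The derivative of $\mathcal L$ in $\log c$ is $m$ minus the mean of $E$ under $P_{c,y(c)}$.

\smallskip\noindent\emph{The case $d\le t$.}
Here $d=n^{o(1)}$ and $m=\rho n+O(n^{o(1)})$. Put
\[
c^-=\frac{c_{d-1}+2\rho}2,\qquad c^+=\frac{d^2}{d-\rho}\ge4\rho.
\]
Both are $n^{o(1)}$. For $c\in[c^-,c^+]$, Theorem~\ref{thm:convex} and \eqref{eq:pos} give $D_d\ge n^{-o(1)}$. The sequence $I_j$ is convex and eventually zero, so $I_{d-1}-I_d\ge D_d$. Proposition~\ref{prop:lower} therefore gives $\log a_d=-nI_d+O(n^{1/2+o(1)})$.

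Take $y=e^{-\alpha n}$ with $\alpha=(I_{d-1}-I_{d+1})/2$. By convexity,
\[
I_j+\alpha j\ge I_d+\alpha d+D_d/2\qquad(j\ne d).
\]
Hence $\EE|\degen-d|\le\exp(-n^{1-o(1)})$ under $P_{c,y}$. By Lemma~\ref{lem:mono}, the same holds under $P_{c,y(c)}$. By the second part of Proposition~\ref{prop:lower}, under this measure $E=n\rho_d(c)+O(n^{0.8})$, both with high probability and in mean.

By \eqref{eq:rho}, $\rho_d(c^-)\le\rho-n^{-o(1)}$ and $\rho_d(c^+)\ge\rho+n^{-o(1)}$. Thus $\mathcal L$ is increasing at $c^-$ and decreasing at $c^+$, and $\hat c$ lies between them. At $\hat c$ the mean of $E$ is $m$, so \eqref{eq:rep} holds with high probability.

\smallskip\noindent\emph{The case $d>t$: the degeneracy for a given $c$.}
Let $J=[2\rho-n^{-0.05},2\rho+n^{-0.05}]$ and $c\in J$, so that Proposition~\ref{prop:upper} applies. If $1\le y\le n^{O(d)}$, part (1) shows that the weights $a_jy^j$ with $j<t$ or $j>n^{2/3}$ sum to at most $n^{-2}y^t$. They are negligible in all the estimates that follow.

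Put
\[
R_j=\frac{\kappa_{j-1}}{\kappa_j}=\frac{j+1}{n-j}\,p^{-j},\qquad\text{so that}\qquad R_{j+1}\ge R_j/p.
\]
For $t\ge3$, define $y_0$ by $y_0^t=y_0^{2t-1}\kappa_{2t-1}$. This is the value of $y$ at which the degeneracies $t$ and $2t-1$ balance. By \eqref{eq:cd} we have $np\asymp t$, where $\asymp$ denotes equality up to absolute constant factors. So $\kappa_{2t-1}=e^{O(t)}p^{t(2t-3)}$, and $R_j\asymp p^{1-j}$ for $j\in\{2t-1,2t\}$. Since $t(2t-3)/(t-1)=2t-1-1/(t-1)$, we obtain
\begin{equation}\label{eq:y0}
\frac{R_{2t-1}}{y_0}\asymp p^{1-1/(t-1)}\le p^{1/2},\qquad \frac{y_0}{R_{2t}}\asymp p^{1/(t-1)}.
\end{equation}
There are three possibilities.

(a) Suppose that $d\ge2t$ or $t\le2$. Take $y=\sqrt{R_dR_{d+1}}$, so that $y^j\kappa_j\le p^{|j-d|/2}y^d\kappa_d$ for all $j$. If $t\le2$, then $a_j\le n^{o(1)}\kappa_j$ for $t\le j\le n^{2/3}$, and $a_d\ge\kappa_d/3$. If $t\ge3$, then $y\ge y_0$ by \eqref{eq:y0}, so the weight of $j=t$ is at most $y^{2t-1}\kappa_{2t-1}$. Since $t=n^{o(1)}$, in both cases $\EE|\degen-d|\to0$. By Lemma~\ref{lem:mono}, this also holds at $y(c)$.

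(b) Suppose that $d=2t-1$ and $t\ge3$. If $\rho=o(\log n)$, then $R_{2t}/y_0\to\infty$ by \eqref{eq:y0}. Take $y=\sqrt{y_0R_{2t}}$. Relative to $d$, the value $t$ has weight $(1+o(1))(y_0/y)^{t-1}=o(1/t)$. The other weights decrease geometrically away from $d$, with ratio $o(1)$. Again $\EE|\degen-d|\to0$ at $y$, and hence at $y(c)$.

If instead $\rho\ge\epsilon\log n$ along a subsequence, then $y_0/R_{2t}$ is bounded away from $0$ along it. For $y\le y_0$ the weight of $t$, and for $y\ge y_0$ the weight of $2t$, is at least a constant times the weight of $d$. So $P_{c,y}(\degen=d)$ is bounded away from $1$, uniformly in $y$.

(c) Suppose that $t<d<2t-1$. Let $y_0/\log n\le y\le y_0\log n$. By \eqref{eq:y0}, the weights decrease geometrically, with ratio at most $n^{-1/2+o(1)}$, from $2t-1$ down to $t+1$ and from $2t$ upwards. So the values outside $\{t,2t-1,2t\}$ contribute at most $n^{-1/2+o(1)}$ to the mass and to the mean. The weights of $2t-1$ and $t$ have ratio $(1+o(1))(y/y_0)^{t-1}$, and those of $2t$ and $2t-1$ have ratio $(1+o(1))y/R_{2t}$.

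The mean is therefore $t+o(1)$ at the lower end of this range of $y$, and at least $2t-1-o(1)$ at the upper end. Since the mean increases with $y$, the value $y(c)$ lies in the range. Writing $\pi_j=P_{c,y(c)}(\degen=j)$, we get
\[
d=t\pi_t+(2t-1)(1-\pi_t)+\pi_{2t}+o(1).
\]
If $t\le\sqrt{\log n}$, then $\pi_{2t}\le Kp^{1/(t-1)}\log n\to0$. So in all cases $\pi_{2t}/(t-1)\to0$, and the two formulas in the theorem hold under $P_{c,y(c)}$.

At $y=y_0$, the weight of $d$ relative to that of either $t$ or $2t-1$ is between $n^{-O(t^2)}$ and $Kp^{1/2}$. Comparing with $t$ for $y\le y_0$ and with $2t-1$ for $y\ge y_0$ gives
\begin{equation}\label{eq:band}
n^{-O(t^2)}\le\max_yP_{c,y}(\degen=d)\le Kp^{1/2}.
\end{equation}

\smallskip\noindent\emph{The case $d>t$: the value of $\hat c$ and the edge count.}
For $|c-2\rho|\le2n^{-0.05}$, Proposition~\ref{prop:upper} gives $\log a_d=\log\kappa_d+O(\log n)$. Hence
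\begin{equation}\label{eq:Z}
\log Z_d(c)=C+\tbinom{d+1}2\log c+cn/2+O(n^{o(1)}),
\end{equation}
where $C$ does not depend on $c$. The last term of \eqref{eq:lik} is $O(n^{o(1)})$ on $J$. This follows from (a), from the choice $y=y_0$ in (b), and from \eqref{eq:band} in (c). Thus on $J$, up to a constant,
\[
\mathcal L(c)=n(\rho\log c-c/2)+O(n^{o(1)}).
\]
Concavity now forces $|\hat c-2\rho|\le n^{-0.2}$. In particular, (a)--(c) apply to the fitted model.

Given $\degen=d$, the mean of $e^{zE}$ is $Z_d(ce^z)/Z_d(c)$. Using \eqref{eq:Z} and Markov's inequality with $z=\pm n^{-1/2}$, we find that for $c\in J$, with conditional probability tending to $1$,
\[
|E-m-(c-2\rho)n/2|\le n^{0.8}.
\]
At $c=\hat c$ this gives the edge condition in \eqref{eq:rep}. At the endpoints of $J$ it shows that $E-m\sim\pm n^{0.95}/2$. By stochastic monotonicity, the event \eqref{eq:rep} has probability $o(1)$ uniformly over $c\notin J$ and all $y$. Together with \eqref{eq:band}, this proves the last assertion.
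\end{proof}

The theorem can be read as follows. To lower the degeneracy below $t$, the model must reorganize the whole graph. Each further unit costs more than the previous one, so $y$ can select any value. To raise the degeneracy to $j>t$, the model inserts a clique, at a cost of about $\frac12(j+1)(j-2)\log n$, while the value $t$ is free. The cost per unit gained is smallest at $j=2t-1$. A reward large enough to favor a degeneracy inside the band over $t$ therefore favors $2t-1$ even more.

Following \cite{HCT}, one might try to close the band by transforming the degeneracy statistic. The two tails make incompatible demands on such a transformation.

\begin{corollary}\label{cor:nogo}
There is a constant $\rho_*<4$ with the following property. For any strictly increasing functions $\psi_n$, at least one of the sequences $(2n,4)$ and $(\lfloor\rho_*n\rfloor,4)$ is not reproduced by any choice of parameters in the ERGM with sufficient statistics $(E,\psi_n(\degen))$.
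\end{corollary}
\begin{proof}
As $c\to\infty$ with $d$ fixed, $b=c-1+o(1)$, so $I_d(c)=c/2-d\log c+O(1)$. Fix $c_*>c_5$ at which $(I_3-I_4)/(I_4-I_5)<5/4$, and put $\rho_*=\rho_4(c_*)$.

For fixed $c>c_4$, the number $\rho_4(c)$ is the limit of $E/n$ given $\degen=4$. So $\rho_4$ is nondecreasing and at most $4$ on $(c_4,\infty)$. It is also analytic there, and it runs from $c_4/2<4$ to $4$. Hence it is strictly increasing, and $\rho_*<4$.

In the new model, degeneracy $j$ has weight $a_je^{\theta\psi_n(j)}$, and the conditional laws given the degeneracy are unchanged. Put $u=\psi_n(4)-\psi_n(3)$ and $v=\psi_n(5)-\psi_n(4)$. Concentration on the value $4$ requires
\[
\theta u\ge\log(a_3/a_4),\qquad \theta v\le\log(a_4/a_5).
\]
For the first sequence, the edge count forces $c\to4$. Then $a_3\to1$, $a_4=n^{-5+o(1)}$ and $a_5=n^{-9+o(1)}$, so $\theta>0$ and $u/v\ge5/4-o(1)$. For the second, the edge count forces $c\to c_*$. Then $\theta<0$ and $u/v\le(I_3-I_4)/(I_4-I_5)+o(1)$. These two bounds on $u/v$ are incompatible.
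\end{proof}

\section{Discussion}\label{sec:disc}

The polytope of the ED model determines when the MLE exists. Theorem~\ref{thm:main} determines, for sparse networks, when the fitted model resembles the data. The criterion can be checked before any fitting: compute $t$ from the average degree, and compare $d$ with $t$ and $2t-1$. Since the band lies in the interior of the polytope, this form of statistical degeneracy cannot be detected from the polytope or its normal fan.

Exact reproduction of the degeneracy has a price for inference. Fix $c>c_{d-1}$ and let $y=e^{-\alpha n}$. Any two fixed values of $\alpha$ strictly between $I_d-I_{d+1}$ and $I_{d-1}-I_d$ give distributions that are exponentially close in total variation, because both concentrate on degeneracy $d$. Polynomially many independent networks cannot distinguish them.

Our results do not cover observations within a polynomially small distance of a core threshold, or networks whose average degree grows like a power of $n$. Theorem~\ref{thm:convex} suggests a route to the latter. It would be interesting to know whether $\PP(\degen\le d)$ is log-concave in $d$ for every $n$ and $p$.

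\end{document}
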